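# THE NUMBER OF STABILITY REGIONS OF SEMI-ALGEBRAIC COMPACT PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear perturbations of its objective function, a polynomial program with a compact constraint set has a unique minimizer on an open dense set of parameters. We estimate the number of connected components of this set. For regular programs in $n\ge 27$ variables, with at most $m\ge1$ inequalities and degrees at most $d\ge2$, the largest possible number lies between $(c\Lambda)^{n^2-12n^{3/2}}$ and $(C\Lambda)^{n^2+n}$ whenever $c\Lambda\ge1$. Here $\Lambda=d(1+m/n)$, and $c,C$ are positive absolute constants. There can be $2^{\Theta(n^2)}$ components for a quartic on the Euclidean ball, and for a quadratic program with $6n$ quadratic inequalities. In fixed dimension $n\geq 2$, we construct objectives of large degree $d$ on the ball with at least a constant times $d^{\,n(n+1)-\sum_{j\le n+1}\lceil\log_2j\rceil}$ components. In contrast, if the coefficient of $\|x\|^2$ is perturbed as well, a regular program has at most $(22\Lambda)^n$ components, and at most two on the ball of dimension $n\ge2$.

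*Mathematics Subject Classification.* 90C31 · 90C23 · 14P10 · 52A20.

*Key words and phrases.* Semi-algebraic programs · Global solution map · Genericity · Stability regions · Convex envelope · Lower bounds.

## 1. Introduction

Genericity theorems say that a typical optimization problem is well behaved, but they seldom say into how many pieces the well-behaved problems fall.

Such theorems go back to Spingarn and Rockafellar [18], and semi-algebraic versions appear in [7, 9, 13, 14]. Lee and Phạm [13, Theorem 6.1] treat polynomial programs with a fixed compact regular constraint set. They find an open dense semi-algebraic set $\mathscr U$ of objectives on which the minimizer is unique, satisfies the strong second-order sufficient conditions, and moves smoothly with a locally constant active set. They perturb all coefficients of the objective, and they point out that linear perturbations suffice [13, Remark 1.1(ii)].

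Many quantities in [13] come with explicit bounds. On the ball, the number of Karush-Kuhn-Tucker points of a generic problem and the reciprocals of the Hölder exponents are all $d^{O(n)}$. One may therefore hope that $\mathscr U$ can be chosen with $d^{O(n)}$ connected components. Strictly convex quadratic programming supports this hope, since there each active set gives a single polyhedral region of parameters [6]. Quantifier elimination [4] and the estimates of Basu and Vorobjov [5] bound numbers of this kind from above, with unspecified constants in the exponent. We know of no earlier lower bound for the present problem beyond the singly exponential one that separable programs give.

To state the problem, let $f,g_1,\dots,g_l,h_1,\dots,h_m$ be real polynomials on $\mathbb R^n$ of degree at most $d$, where $d\geq 2$. Suppose that
$$S:=\{x\in\mathbb R^n\mid g_i(x)=0,\ i=1,\dots,l,\quad h_j(x)\ge0,\ j=1,\dots,m\}$$
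is nonempty and compact. For $u\in\mathbb R^n$ consider
$$\text{minimize } f_u(x):=f(x)-\langle u,x\rangle\qquad\text{subject to}\qquad x\in S.\tag{1}$$
We write $Sol(u)$ for its set of global minimizers, $KKT(u)$ for its set of Karush-Kuhn-Tucker points, and $\phi(u)$ for its value.

Let $\Omega$ be the interior of the set of $u$ for which $Sol(u)$ is a singleton. We call the components of $\Omega$ *stability regions* and denote their number by $\rho(f,S)$. Any set $\mathscr U$ as above is a dense subset of $\Omega$, so it has at least $\rho(f,S)$ components. Put
$$\Lambda:=d\left(1+\frac mn\right),\qquad \kappa(n):=(\sqrt n-3)^4 .$$

First, we show that the hope above fails, and we measure by how much. Let $R(n,m,d)$ be the maximum of $\rho(f,S)$ over compact regular programs with at most $m\geq 1$ inequalities. For $n\ge27$ we prove (Corollary 5.1)
$$(\Lambda/35)^{\kappa(n)}\ \le\ R(n,m,d)\ \le\ 3(8n)^{n+1}(11\Lambda)^{n^2+n}.\tag{2}$$
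Since $\kappa(n)\ge n^2-12n^{3/2}$, the bases agree up to an absolute constant and the exponents agree to first order. The upper bound holds for a set $\mathscr U$ with all the properties listed in [13, Theorem 6.1].

The lower bound does not need complicated constraints. For $n\ge27$, on every $S$ with nonempty interior, some objective of degree at most $d$ has at least $(\lfloor d/2\rfloor-1)^{\kappa(n)}$ regions if $d\ge6$, and some quartic has at least $2^{\kappa(n)/4}$ (Theorem 5.1).

Second, we fix $n\ge2$ and let $d\to\infty$. On every $S$ with nonempty interior we obtain at least a constant times $d^{\mathscr E(n)}$ regions (Theorem 6.1), where
$$\mathscr E(n):=n(n+1)-\sum_{j=2}^{n+1}\lceil\log_2j\rceil .$$
For regular $S$ the upper bound is $O(d^{\,n(n+1)})$. We have $\mathscr E(2)=3$, $\mathscr E(3)=7$ and $\mathscr E(4)=12$, so the Bézout order $d^n$ is already exceeded in the plane.

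Finally, one more parameter removes the phenomenon. If $S$ is regular and the coefficient of $\|x\|^2$ is also perturbed, the set of problems with a unique and nondegenerate minimizer has one component for each component of each active stratum of $S$ (Theorem 7.1). This covers the full perturbation space of [13].

Two ingredients of our constructions have appeared before. Encoding exponentially many values by digits stored in other coordinates is used in [5, Example 1]. Placing grids of flats in complementary subspaces, so that their complexities multiply, is Glisse's method for Voronoi diagrams [11]; see also Aronov [1]. Here the flats are used to cut the set of minimizers into pieces. Moreover, the coordinates that carry one family of flats store the digits of the other families, which is what gives the leading coefficient $1$ in the exponent.

**Remark 1.1.** (i) Our lower bounds persist under small changes of the coefficients of $f$. They also bound from below the number of components of the set where $f$ equals its convex envelope on $S$ (Remark 4.1). They thus bear on the boundary structure of convex hulls studied in [16, 17].

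(ii) We do not determine the exact exponent in fixed dimension; for the disc it lies between $3$ and $6$. Our lower bounds also leave open the case of cubic objectives on the ball.

Section 2 collects the tools, and Section 3 proves the upper bound. Section 4 gives a device for separating stability regions, which is applied in Sections 5 and 6. Section 7 treats quadratic perturbations.

## 2. Preliminaries

### 2.1. Algebraic and semi-algebraic geometry

The *degree* of an algebraic subset of $\mathbb C^N$ is the sum of the degrees of its irreducible components.

**Theorem 2.1** (Bézout inequality [12]). *Let $X,Y\subset\mathbb C^N$ be algebraic sets.*

(i) *$\deg(X\cap Y)\le\deg X\cdot\deg Y$.*

(ii) *The Zariski closure of the image of $X$ under an affine map has degree at most $\deg X$.*

(iii) *If $X\ne\mathbb C^N$, then some nonzero polynomial of degree at most $\deg X$ vanishes on $X$.*

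The monomials $x^\alpha$ and $\lambda_ix^\alpha$ with $|\alpha|\le d$ embed $\mathbb C^n\times\mathbb C^k$ as an affine chart of a Segre-Veronese variety, whose degree is $\binom{n+k}{n}d^n$.

**Theorem 2.2** ([3]). *Let $Z\subset\mathbb R^N$ be the common zero set of polynomials of degree at most $E$, and let $s$ further polynomials of degree at most $E$ be given. Partition $Z$ according to the signs of these $s$ polynomials. The parts have in total at most*
$$\sum_{j=0}^N\binom sj4^jE(2E-1)^{N-1}$$
*connected components.*

### 2.2. Polynomial approximation

**Theorem 2.3** (Jackson's Theorem; see [2]). *Let $\psi\in C^\infty(\mathbb R^n)$, let $S\subset\mathbb R^n$ be compact, and let $K>0$. The uniform distance on $S$ from $\psi$ to the polynomials of degree at most $q$ is $O(q^{-K})$ as $q\to\infty$.*

### 2.3. Optimality conditions

For $x\in S$ put $J(x):=\{j\mid h_j(x)=0\}$, and let $c=(c_1,\dots,c_k)$ list the $g_i$ followed by the $h_j$ with $j\in J(x)$. The set $S$ is *regular* if $\nabla c_1(x),\dots,\nabla c_k(x)$ are linearly independent at every $x\in S$. A point $x\in S$ belongs to $KKT(u)$ if $\nabla f_u(x)=\sum_i\lambda_i\nabla c_i(x)$ with $\lambda_i\ge0$ for $i>l$.

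**Definition 2.1.** Such a point is *nondegenerate* if $\lambda_i>0$ for all $i>l$ and the matrix
$$\begin{pmatrix}\nabla^2f_u-\sum_i\lambda_i\nabla^2c_i&\nabla c\\ \nabla c^T&0\end{pmatrix}\tag{3}$$
is nonsingular at $x$. Here $\nabla c$ is the matrix with columns $\nabla c_i$.

The following facts are standard (see [8, 10]). They hold for every family of polynomials $f_u$ that depends affinely on a finite-dimensional parameter $u$.

**Lemma 2.1.** *The function $\phi$ is continuous and $Sol(\cdot)$ is upper semicontinuous. If $S$ is regular, then the following statements hold.*

(i) *$Sol(u)\subset KKT(u)$, and $KKT(\cdot)$ is upper semicontinuous.*

(ii) *Let $\bar x\in KKT(\bar u)$ be nondegenerate. For $u$ near $\bar u$, exactly one point of $KKT(u)$ lies near $\bar x$. It is nondegenerate, depends analytically on $u$, and has active set $J(\bar x)$.*

(iii) *A point $\bar x$ is the unique minimizer of $f_u$ and is nondegenerate if and only if $\bar x\in KKT(u)$ with $\lambda_i>0$ for $i>l$ and, for some $\gamma>0$,*
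$$f_u(x)-f_u(\bar x)\ge\gamma\|x-\bar x\|^2\quad\text{for all }x\in S.\tag{4}$$

*Proof.* The first assertion follows from the compactness of $S$.

(i) The inclusion is the Lagrange multiplier rule. Let $u^\nu\to u$ and $x^\nu\to x$, with $x^\nu\in KKT(u^\nu)$. Then $J(x^\nu)\subset J(x)$ for large $\nu$. By linear independence the multipliers converge, so $x\in KKT(u)$.

(ii) Apply the Implicit Function Theorem to the Lagrange system with active set $J(\bar x)$. By the convergence of multipliers just noted, every nearby KKT point has this active set and is the solution so obtained.

(iii) The matrix (3) is nonsingular exactly when its upper left block is nondegenerate as a quadratic form on $\ker\nabla c^T$. At a minimizer this form is positive semidefinite. So nondegeneracy of a minimizer amounts to the strong second-order sufficient conditions of [13]. These give (4) near $\bar x$, and uniqueness and compactness extend it to $S$. For the converse, apply the second-order necessary condition to $f_u-\gamma\|\cdot-\bar x\|^2$. $\square$

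For Problem (1), the semi-algebraic function $\phi$ is differentiable on an open dense set, and there $Sol(u)=\{-\nabla\phi(u)\}$. Hence $\Omega$ is dense, whether or not $S$ is regular.

## 3. The upper bound

We count components on the graph of $\phi$. Passing to a discriminant in the parameter space would double the exponent. For the related degree counts for generic data, see [15]. Put
$$\Delta:=d^n\sum_{j=0}^{n-l}\binom mj\binom{n+l+j}{n}.$$

**Theorem 3.1.** *Let $S$ be nonempty, compact and regular. There is an open dense semi-algebraic set $\mathscr U\subset\mathbb R^n$ with the following properties.*

(i) *For $u\in\mathscr U$ all points of $KKT(u)$ are nondegenerate, and $KKT(\cdot)$ is continuous on $\mathscr U$.*

(ii) *On $\mathscr U$ the minimizer is unique, satisfies (4), and has a locally constant active set. The minimizer and the optimal value are analytic in $u$.*

(iii) *$\mathscr U$ has at most $3(8n\Delta)^{n+1}$ connected components.*

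*In particular, $\rho(f,S)\le3(8n\Delta)^{n+1}\le3(8n)^{n+1}(11\Lambda)^{n^2+n}$.*

*Proof.* Fix $J\subset\{1,\dots,m\}$ with $k:=l+\#J\le n$, and let $c$ list the $g_i$ and the $h_j$ with $j\in J$. On $\mathbb C^n\times\mathbb C^k$ define
$$U(x,\lambda):=\nabla f(x)-\sum_i\lambda_i\nabla c_i(x),\qquad T(x,\lambda):=f(x)-\sum_ix_iU_i(x,\lambda).$$
Let $\beta(x,\lambda)$ be the determinant of (3) multiplied by $\prod_{i>l}\lambda_i$. The set
$$W^\circ:=\{(x,\lambda)\mid c(x)=0,\ \operatorname{rank}\nabla c(x)=k\}$$
is empty or a complex manifold of dimension $n$. Its Zariski closure $W$ is a union of irreducible components of $\{c=0\}$.

In the Segre-Veronese coordinates, $c$, $U$, $T$ and the entries of (3) are affine functions, and $\beta$ has degree at most $n+2k\le3n$. Theorem 2.1 gives
$$\deg W\le\Delta_J:=\binom{n+k}nd^n,\qquad\deg(W\cap\{\beta=0\})\le3n\Delta_J .$$
Since $\dim W\le n$, a nonzero polynomial $P_J(u,t)$ of degree at most $\Delta_J$ vanishes on $(U,T)(W)\subset\mathbb C^{n+1}$.

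Next, the set $U(W\cap\{\beta=0\})$ has measure zero in $\mathbb C^n$. Indeed, on $W^\circ$ the determinant of (3) vanishes exactly at the critical points of $U|_{W^\circ}$, to which Sard's Theorem applies. The sets $W\setminus W^\circ$ and $W^\circ\cap\{\lambda_i=0\}$ have dimension less than $n$. A constructible set of measure zero is not Zariski dense. So a nonzero polynomial $Q_J(u)$ of degree at most $3n\Delta_J$ vanishes on $U(W\cap\{\beta=0\})$.

We use these polynomials only at real points. Taking a nonzero real or imaginary part, we may assume that their coefficients are real. Let $P$ be the squarefree part of $\prod_JP_J$, and let $Q:=\prod_JQ_J$. Then $\deg P\le\Delta$ and $\deg Q\le3n\Delta$. By Lemma 2.1(i), $P(u,\phi(u))=0$ for all $u\in\mathbb R^n$. Define
$$\mathscr U:=\{u\in\mathbb R^n\mid Q(u)\,\partial_tP(u,\phi(u))\ne0\}.$$
This set is open and semi-algebraic. The polynomial $P$ is squarefree and involves $t$, so the ideal $(P,\partial_tP)$ contains a nonzero polynomial in $u$ alone. Hence $\mathscr U$ is dense.

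(i) A degenerate point of $KKT(u)$ forces $Q(u)=0$. Continuity follows from Lemma 2.1(i)-(ii).

(ii) Since $\phi$ is continuous, the Implicit Function Theorem shows that it is analytic on $\mathscr U$. Thus $Sol(u)=\{-\nabla\phi(u)\}$ there. The other claims follow from Item (i) and Lemma 2.1.

(iii) Let $M:=\{(u,t)\in\mathbb R^{n+1}\mid P=0,\ Q\,\partial_tP\ne0\}$. The graph of $\phi|_{\mathscr U}$ is closed in $M$ because $\phi$ is continuous. It is open in $M$ by the Implicit Function Theorem. So it is a union of components of $M$. By Theorem 2.2 with $s=1$ and $E=4n\Delta$, the set $M$ has at most $5E(2E-1)^n\le3(8n\Delta)^{n+1}$ components.

Each component of $\Omega$ contains a component of $\mathscr U$. The last inequality of the theorem follows from $\Delta\le(4d)^n\binom{m+n}n\le(4e\Lambda)^n$. $\square$

For the ball, $\Delta=(n+2)d^n$.

## 4. Traps

Let $Z\subset\mathbb R^n$ be nonempty and compact, and let $p$ be continuous. The *convex envelope* of $p$ on $Z$ is
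$$\check p(x):=\inf\Big\{\sum_it_ip(z_i)\ \Big|\ z_i\in Z,\ t_i\ge0,\ \sum_it_i=1,\ \sum_it_iz_i=x\Big\}.$$
It is finite and convex on $\operatorname{conv}Z$, hence continuous on the interior of that set.

**Definition 4.1.** An open set $V\subset\mathbb R^n$ is a *trap* for $(p,Z)$ if

(T1) $\overline V\subset\operatorname{int}\operatorname{conv}Z$;

(T2) $p>\check p$ on $Z\cap\partial V$;

(T3) for some affine function $\ell$, all minimizers of $p-\ell$ on $Z$ lie in $V$.

**Lemma 4.1.** *If $(f,S)$ has $N$ pairwise disjoint traps, then $\rho(f,S)\ge N$.*

*Proof.* Let $V$ be a trap. Every minimizer $x$ of every $f_u$ satisfies $f(x)=\check f(x)$, so $x\notin\partial V$. The minimizer $x(u)$ is continuous on $\Omega$. Hence $\{u\in\Omega\mid x(u)\in V\}$ is open and closed in $\Omega$. It is nonempty by (T3), the upper semicontinuity of $Sol(\cdot)$, and the density of $\Omega$. Disjoint traps give disjoint sets. $\square$

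The next lemma transfers traps from a singular set to the programs that interest us.

**Lemma 4.2.** *Let $V$ be a trap for $(p,Z)$.*

(i) *Suppose that $Z=\{x\in S\mid g(x)=0\}$, where $S$ is compact and $g\ge0$ is continuous. Then $V$ is a trap for $(p+Mg,S)$ for all large $M$.*

(ii) *Suppose that $Z=\{h_1\ge0,\dots,h_m\ge0\}$, where the $h_j$ are polynomials and $h_1=r^2-\|x\|^2$. Then $V$ is a trap for $(p,S_\gamma)$, where $S_\gamma:=\{h_j+\gamma_j\ge0,\ j=1,\dots,m\}$, for all small $\gamma\in(0,\infty)^m$. The set $S_\gamma$ is compact, and it is regular for almost all $\gamma$.*

*Proof.* Take a sequence $M_\nu\to\infty$ in (i), or $\gamma^\nu\to0$ in (ii), and call the resulting pairs $(f_\nu,S_\nu)$. The sets $S_\nu$ are uniformly bounded and contain $Z$. We have $f_\nu\ge p$ on $S_\nu$, with equality on $Z$. Moreover, if $x_\nu\in S_\nu$, $x_\nu\to x$, and $f_\nu(x_\nu)$ is bounded above, then $x\in Z$.

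Condition (T1) is inherited. If (T2) fails along a subsequence, there are $x_\nu\in S_\nu\cap\partial V$ with
$$p(x_\nu)\le f_\nu(x_\nu)\le\check f_\nu(x_\nu)\le\check p(x_\nu).$$
A limit point $x$ lies in $Z\cap\partial V$ and satisfies $p(x)\le\check p(x)$, a contradiction.

If (T3) fails along a subsequence for the given $\ell$, there are $x_\nu\in S_\nu\setminus V$ with $(f_\nu-\ell)(x_\nu)\le\min_Z(p-\ell)$. A limit point minimizes $p-\ell$ on $Z$ and lies outside $V$, again a contradiction.

Regularity of $S_\gamma$ follows from Sard's Theorem applied to each map $(h_j)_{j\in J}$. $\square$

**Remark 4.1.** By compactness, the inequalities in (T2) and (T3) hold with a positive margin. So a trap survives uniformly small changes of the function. Also, each trap for $(f,S)$ meets the set $\{x\in S\mid f(x)=\check f(x)\}$, while its boundary does not. This proves Remark 1.1(i).

An invertible affine change of variables preserves degrees and $\rho$. So if $S$ has nonempty interior, we may assume that it contains any prescribed bounded set.

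## 5. The lower bound in high dimension

We build an algebraic set consisting of one large flat, called the sheet, and many small flats. Averages of points on the small flats will keep minimizers off a fine grid of hyperplanes in the sheet.

Fix integers $k\ge3$, $r\ge0$ and $q\ge1$ such that $D:=q^{k(k-1)}2^r\ge2$. Put
$$n=k^2+3k-1+r,\qquad\eta:=\frac1{9k^3Dq},\qquad\delta:=\frac14-\frac1{8k}.$$
We identify $\mathbb R^n$ with the affine space of points $(x,z,w,y,v)$, where
$$x=(x^1,\dots,x^k)\in(\mathbb R^k)^k,\qquad z,w,y\in\mathbb R^k,\qquad\sum_iz_i=1,\qquad v\in\mathbb R^r.$$
Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, let $\bar z:=(1/k,\dots,1/k)$, and let $\sigma:=\sum_sw_s$. We write $x^{-i}\in\mathbb R^{k(k-1)}$ for the list of entries of the blocks other than $x^i$.

For an integer $N\geq 1$, let $A_N:=\{-\frac{N-1}2,-\frac{N-1}2+1,\dots,\frac{N-1}2\}$. Define the linear forms
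$$L_i(x):=\eta^{-1}\sum_{j=1}^{k(k-1)}q^{j-1}x^{-i}_j,\qquad L_0(v):=q^{k(k-1)}\sum_{j=1}^r2^{j-1}v_j .$$
By the uniqueness of mixed radix expansions, $L_i+L_0$ is an odd bijection from $(\eta A_q)^{k(k-1)}\times A_2^r$ onto $A_D$.

Consider the $k^2-k+r$ quadratic equations
$$\begin{gathered}z_iz_j=z_1z_2\quad(i<j,\ (i,j)\ne(1,2)),\qquad w_iw_j=0\quad(i<j),\\ \|w\|^2=1-k^2z_1z_2,\qquad4v_j^2=\|w\|^2\quad(j\le r).\end{gathered}\tag{5}$$
Since $k\ge3$, the first group says that $z\in\{\bar z,e_1,\dots,e_k\}$. Thus (5) says that either $(z,w,v)=(\bar z,0,0)$, or else $z=e_i$, $w=\sigma e_s$, $\sigma=\pm1$ and $v\in A_2^r$ for some $i,s$.

Let $Y$ be the set of solutions of (5) that satisfy
$$\begin{aligned}&y=0&&\text{if }z=\bar z,\\&y=\sigma x^i,\quad x^{-i}\in(\eta A_q)^{k(k-1)},\quad\langle w,y\rangle=\sigma\,(L_i(x)+L_0(v))&&\text{if }z=e_i.\end{aligned}\tag{6}$$
In the second case $\langle w,y\rangle=x^i_s$. So $Y$ consists of the following points.

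- The *sheet* is the set of points $X(\xi):=(\xi/k,\bar z,0,0,0)$ with $\xi\in(\mathbb R^k)^k$.
- For all $i,s$, each sign $\sigma$, and each $\zeta\in\mathbb R^k$ with $\zeta_s\in A_D$, there is exactly one point $X^\sigma_{i,s}(\zeta)$ with $z=e_i$, $w=\sigma e_s$ and $x^i=\zeta$.

Changing $\sigma$ changes the signs of $x^{-i},w,y,v$. Let $E_i(\zeta)$ be the point with $x^i=\zeta$, $z=e_i$, and all other coordinates zero. Then
$$E_i(\zeta)=\tfrac12\big(X^+_{i,s}(\zeta)+X^-_{i,s}(\zeta)\big)\quad\text{if }\zeta_s\in A_D,\qquad X(\xi)=\frac1k\sum_{i=1}^kE_i(\xi^i).\tag{7}$$

Let $I:=\operatorname{conv}A_D$. Choose a closed ball $B$ about the origin whose interior contains all $X(\xi)$ with $\xi\in I^{k^2}$ and all $X^\sigma_{i,s}(\zeta)$ with $\zeta\in I^k$. The objective is the quadratic polynomial
$$p:=k\|x\|^2-(k-1)\|y\|^2-\delta\|w\|^2 .$$

**Lemma 5.1.** *Let $K\supset B$ be compact, and put $Z:=Y\cap K$. Then $(p,Z)$ has $(D-1)^{k^2}$ pairwise disjoint traps.*

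*Proof.* We have
$$p(X(\xi))=\|\xi\|^2/k,\qquad p(X^\sigma_{i,s}(\zeta))=\|\zeta\|^2-\delta+k\|x^{-i}\|^2 .$$
In the second formula, $k\|x^{-i}\|^2\le\epsilon:=k^3q^2\eta^2<1/(8k)$.

*Step 1: on the grid, $p$ exceeds its envelope.* Let $\zeta\in I^k$. If some entry of $\zeta$ belongs to $A_D$, then (7) gives
$$\check p(E_i(\zeta))\le\|\zeta\|^2-\delta+\epsilon .$$
In general, $\zeta=(1-t)\zeta'+t\zeta''$ with $t\in[0,1]$, $\zeta''=\zeta'+e_1$ and $\zeta_1',\zeta_1''\in A_D$. Since $(1-t)\|\zeta'\|^2+t\|\zeta''\|^2=\|\zeta\|^2+t(1-t)$, we get
$$\check p(E_i(\zeta))\le\|\zeta\|^2+\tfrac14-\delta+\epsilon .$$
Now let $\xi\in I^{k^2}$ have an entry in $A_D$. Use the first estimate for the block containing this entry and the second for the other blocks. By (7),
$$\check p(X(\xi))\le p(X(\xi))+\frac{k-1}{4k}-\delta+\epsilon=p(X(\xi))-\frac1{8k}+\epsilon<p(X(\xi)).$$

*Step 2: $X(\xi)\in\operatorname{int}\operatorname{conv}Z$ for $\xi\in I^{k^2}$.* Let $\ell$ be an affine function that is nonnegative on $Z$ and vanishes at $X(\xi)$. It suffices to show that $\ell=0$.

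The set $Z$ contains a neighborhood of $X(\xi)$ in the sheet, so $\ell$ does not depend on $x$. The numbers $\ell(E_i(\zeta))$ are therefore independent of $\zeta$. By (7) they are nonnegative and have sum zero, so they vanish. Thus $\ell$ is a linear form in $(w,y,v)$. By (7) again, it vanishes at every point $X^+_{i,s}(\zeta)$ with $\zeta\in I^k$.

At such a point $w=e_s$ and $y=\zeta$, while $v$ depends only on $\zeta_s$. Varying the entries of $\zeta$ other than $\zeta_s$, for each $s$, shows that $\ell$ does not depend on $y$. As $\zeta_s$ runs through $A_D$, the vector $v$ takes all values in $A_2^r$, so $\ell$ does not depend on $v$. Finally, $\ell$ vanishes at $w=e_s$ for every $s$. Hence $\ell=0$.

*Step 3: the centers of the cells are minimizers.* The grid $A_D$ divides $I^{k^2}$ into $(D-1)^{k^2}$ unit cubes. For the center $a$ of such a cube, put
$$\ell_a:=2\langle a,x\rangle-\sum_i\|a^i\|^2z_i .$$
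Then $(p-\ell_a)(X(\xi))=\|\xi-a\|^2/k$. At the other points of $Y$ we have $|\zeta_s-a^i_s|\ge1/2$, and so
$$(p-\ell_a)(X^\sigma_{i,s}(\zeta))\ge\|\zeta-a^i\|^2-\delta-2\langle a^{-i},x^{-i}\rangle\ge\frac1{8k}-k^2Dq\eta>0 .$$
Hence $X(a)$ is the only minimizer of $p-\ell_a$ on $Z$.

*Step 4: the traps.* For $0<\theta<1$ the sets
$$V_a:=\{(x,z,w,y,v)\mid\|kx-a\|_\infty<1/2,\ \|(z-\bar z,w,y,v)\|<\theta\}$$
are pairwise disjoint. Step 2 gives (T1) when $\theta$ is small. Off the sheet, every point of $Y$ has $\|w\|=1$. So $Z\cap\partial V_a$ consists of the points $X(\xi)$ with $\|\xi-a\|_\infty=1/2$, and Step 1 gives (T2). Step 3 gives (T3). $\square$

**Lemma 5.2.** (i) *$Y$ is the common zero set of polynomials of degree at most $q+1$.*

(ii) *Let $d\ge2$ and $t\ge1$ be integers, and let $q=t\lfloor d/2\rfloor+1$. Then $Y\cap B$ is defined by at most $(t+5)n$ nonstrict inequalities of degree at most $d$, one of which defines $B$.*

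*Proof.* (i) Given (5), the conditions (6) are equivalent to
$$y=\sigma\sum_iz_ix^i,\qquad\langle w,y\rangle=\sigma\Big(\sum_iz_iL_i(x)+L_0(v)\Big),$$
$$(z_i-z_{i'})\prod_{\alpha\in A_q}(x^j_s-\eta\alpha)=0\qquad(i,i',j\text{ distinct},\ 1\le s\le k).$$
This proves the claim for $q\ge2$. For $q=1$, the last equations say that $x^{-i}=0$ when $z=e_i$. The first two may then be replaced by the quadratic equations $y=\sigma\sum_ix^i$ and $\langle w,y\rangle=\sigma L_0(v)$.

(ii) The set $\eta A_q\subset\mathbb R$ is an interval with $q-1$ open gaps removed. The interval is given by one quadratic inequality. A gap $(\alpha,\alpha')$ is removed by $(\tau-\alpha)(\tau-\alpha')\ge0$. When one of these quadratics is negative, all the others are positive. So a product of $\lfloor d/2\rfloor$ of them removes exactly the corresponding gaps. Thus $\eta A_q=\{\pi_0\ge0,\dots,\pi_t\ge0\}$ with $\deg\pi_\nu\le d$.

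Take the inequality defining $B$, the equations (5) written as pairs of inequalities, and, for all values of the indices,
$$\|y\|^2\le M\|w\|^2,\qquad\pm(y_s-\sigma x^i_s)\le M(1-z_i),\qquad-\pi_\nu(x^j_s)\le Mz_j,$$
$$\pm\big(\langle w,y\rangle-\sigma(L_i(x)+L_0(v))\big)\le M(1-z_i).$$
Given (5), each factor of $M$ is zero exactly when (6) imposes the corresponding condition, and it is at least $1/k$ otherwise. For large $M$ the system therefore defines $Y\cap B$. The number of inequalities is
$$1+2(k^2-k+r)+1+2k^2+(t+1)k^2+2k=(t+5)k^2+2r+2\le(t+5)n.\qquad\square$$

We can now state the main result of this section.

**Theorem 5.1.** *Let $n\ge27$.*

(i) *If $S\subset\mathbb R^n$ is compact and semi-algebraic with nonempty interior, and $d\ge6$, then some polynomial $f$ of degree at most $d$ satisfies*
$$\rho(f,S)\ge(\lfloor d/2\rfloor-1)^{\kappa(n)}.$$

(ii) *For every such $S$, some polynomial $f$ of degree at most $4$ satisfies $\rho(f,S)\ge2^{\kappa(n)/4}$.*

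(iii) *Let $d\ge2$ and $m\ge6n$. There are a quadratic polynomial $f$ and a compact regular set $S$, defined by at most $m$ inequalities of degree at most $d$, such that*
$$\rho(f,S)\ge\Big(\big(\lfloor m/n\rfloor-5\big)\lfloor d/2\rfloor+1\Big)^{\kappa(n)}.$$

*Proof.* For (i) and (iii), take the largest $k$ with $k^2+3k-1\le n$, and let $r:=n-k^2-3k+1$. Then $k\ge3$ and $k>\sqrt n-5/2$. For $q\ge2$ we have $D-1\ge q^{k^2-k-1}$. Also
$$k^2(k^2-k-1)\ge(k-\tfrac12)^4\ge\kappa(n).$$
So Lemma 5.1 provides at least $q^{\kappa(n)}$ disjoint traps.

(i) Assume that $S\supset B$, and take $q:=\lfloor d/2\rfloor-1$. Let $g$ be the sum of the squares of the polynomials in Lemma 5.2(i). Its degree is at most $2(q+1)\le d$. By Lemmas 4.2(i) and 4.1, the polynomial $f:=p+Mg$ has the required property for large $M$.

(ii) Take $q:=1$, the largest $k$ with $2k^2+3k\le n$, and $r:=n-k^2-3k+1$. Then $k\ge3$, $k>\sqrt{n/2}-2$, and $r\ge k^2+1$. The number of traps is
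$$(2^r-1)^{k^2}\ge2^{k^4}\ge2^{\kappa(n)/4}.$$
We conclude as in (i), now with $\deg g\le4$.

(iii) Apply Lemma 5.2(ii) with $t:=\lfloor m/n\rfloor-5$, and Lemma 5.1 with $K:=B$. Lemmas 4.2(ii) and 4.1 give the claim with $f:=p$. $\square$

**Corollary 5.1.** (i) *The inequalities (2) hold for $n\ge27$, $m\ge1$ and $d\ge2$.*

(ii) *On the ball, the largest number of stability regions for objectives of degree at most $d$ is $d^{(1+o(1))n^2}$ as $\min\{n,d\}\to\infty$.*

(iii) *The largest number is $2^{\Theta(n^2)}$ for quartics on the ball, and also for quadratic objectives on compact regular sets defined by at most $6n$ quadratic inequalities.*

*Proof.* All upper bounds come from Theorem 3.1. The lower bounds in (ii) and (iii) are immediate from Theorem 5.1.

For (i) there are three cases. If $m\ge6n$, the base in Theorem 5.1(iii) is at least $\frac{1+m/n}8\cdot\frac d3=\Lambda/24$. If $m<6n$ and $d\ge6$, apply Theorem 5.1(i) to the ball; the base is at least $d/4\ge\Lambda/28$. Otherwise $\Lambda<35$, and the bound is trivial. $\square$

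## 6. The lower bound in fixed dimension

For large $d$, the loss of order $n^{3/2}$ in the exponent can be reduced to order $n\log n$. We replace the blocks of Section 5 by nested faces of a simplex.

**Theorem 6.1.** *Let $n\ge2$, and let $S\subset\mathbb R^n$ be compact and semi-algebraic with nonempty interior. As $d\to\infty$, there are polynomials $f$ of degree at most $d$ with*
$$\rho(f,S)\ge(1-o(1))\Big(\frac d{2n}\Big)^{\mathscr E(n)}.$$

*Proof.* Identify $\mathbb R^n$ with $H:=\{x\in\mathbb R^{n+1}\mid x_0+\dots+x_n=1\}$. Assume that the simplex $\Sigma:=\{x\in H\mid x\ge0\}$ lies in the interior of $S$.

*Step 1: a tree.* Starting from a single leaf, repeatedly split a leaf of least depth until there are $n+1$ leaves. Label them $0,\dots,n$, and identify each node $v$ with the set of leaves below it. There are $n$ inner nodes. We denote the root by $\omega$ and the children of an inner node $v$ by $v',v''$.

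Passing from $j-1$ to $j$ leaves increases $\sum_{v\text{ inner}}(|v|-1)$ by $\lfloor\log_2(j-1)\rfloor+1=\lceil\log_2j\rceil$. Hence
$$\sum_{v\text{ inner}}(n+2-|v|)=\mathscr E(n).\tag{8}$$

Put $x_v:=\sum_{i\in v}x_i$. For an inner node $v$ and $x\in\Sigma$ with $x_v>0$, put
$$\theta_v:=x_{v'}/x_v,\qquad F_v:=x_v\theta_v^2 .$$
Set $F_v:=0$ where $x_v=0$.

For any node $v$, let $\Sigma_v$ be the relatively open face of $\Sigma$ with support $v$. The ratios $\theta_w$, for inner $w\subseteq v$, are coordinates on $\Sigma_v$, and every $F_w$ is smooth on $\Sigma_v$. Let $C_v\subset C_v^+\subset\Sigma_v$ be the sets where all these coordinates lie in $[\frac13,\frac23]$ and in $[\frac14,\frac34]$, respectively. The sets $C_v^+$ are compact and pairwise disjoint.

For inner $v$ put
$$H_v:=\{x\in H\mid x_i=0\text{ for }i\notin v,\ \ \tfrac13\le x_{v'}\le\tfrac23\}.$$
For a leaf, let $H_v:=C_v$, which is a vertex of $\Sigma$. The sets $H_v$ are closed and pairwise disjoint, and $C_v^+\cap H_v$ is a neighborhood of $C_v$ in $H_v$. We can therefore fix smooth functions on $H$ as follows:

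- $\tilde F_w$ agrees with $F_w$ on every $C_v^+$;
- $\chi_w$ equals $1$ on $C_w^+$ and $0$ on the other sets $C_v^+$;
- $\chi\ge0$ vanishes on every $C_v$ and equals $1$ on every $H_v\setminus C_v^+$.

*Step 2: the grids.* Let $q$ be a large integer. For inner $v$ put
$$D_v:=q^{n+2-|v|},\qquad\tau_v:=\frac1{3D_v},\qquad G_v:=\{\tfrac13+j\tau_v\mid j=0,\dots,D_v-1\}.$$
Let $Z_v:=\{x\in H_v\mid x_{v'}\in G_v\}$, a union of $D_v$ parallel flats. For a leaf let $Z_v:=H_v$. Put $Z:=S\cap\bigcup_vZ_v$.

Let $\tau:=\min_v\tau_v=q^{-n}/3$, and set
$$\epsilon:=\frac{4^{-n}\tau^2}{8n},\qquad\epsilon_v:=\epsilon^{|v|},\qquad\mu:=\epsilon^{n+2}.$$
Put $\delta_v:=\epsilon_v\tau_v^2/4$ for inner $v\ne\omega$, and $\delta_v:=0$ for the root and the leaves. With sums over the inner nodes, define
$$F:=\sum_v\epsilon_vF_v,\qquad\Phi:=\chi+\sum_v\epsilon_v\tilde F_v-\sum_v\delta_v\chi_v .$$
Then $\Phi\ge F-\delta_v$ on $C_v^+$, with equality on $C_v$.

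Consider the families $a=(a_v)$ in which $a_\omega\in G_\omega$ and, for inner $v\ne\omega$, the number $a_v$ is the midpoint of two consecutive elements of $G_v$. The sets
$$V_a:=\{x\in\Sigma_\omega\mid|\theta_v-a_v|<\tau_v/2\text{ for all inner }v\}$$
are pairwise disjoint. By (8), their number is
$$q\prod_{v\ne\omega}(D_v-1)=(1-o(1))\,q^{\mathscr E(n)}.$$
They satisfy (T1), because $\overline{V_a}\subset C^+_\omega$ and $Z$ contains the vertices of $\Sigma$.

*Step 3: $\check\Phi\le\Phi-\mu$ on $Z\cap\partial V_a$.* First let $s\ne\omega$ be an inner node. If only $\theta_s$ varies, a point of $C_s$ moves affinely along a segment. On this segment $F$ equals $\epsilon_s\theta_s^2$ plus an affine function. Interpolating between consecutive elements of $G_s$ costs at most $\epsilon_s\tau_s^2/4=\delta_s$. Therefore
$$\check\Phi\le F\quad\text{on }\{x\in C_s\mid\theta_s\in\operatorname{conv}G_s\}.\tag{9}$$
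If $s$ is a leaf, then trivially $\check\Phi\le F$ on $C_s$.

Now let $x\in Z\cap\partial V_a$. All its coordinates are positive, so $x\in Z_\omega$ and $\theta_\omega=a_\omega$. Hence $\theta_v\in G_v$ for some inner $v\ne\omega$. Also $\theta_w\in\operatorname{conv}G_w$ for all inner $w$, and so $\Phi(x)=F(x)$.

The node $v$, its sibling, and the siblings of its ancestors form a partition $\mathcal S$ of $\omega$. Write $x=\sum_{s\in\mathcal S}x_s\,x^{(s)}$, where $x^{(s)}\in C_s$ is the normalized restriction of $x$ to $s$.

If an inner node $w$ is contained in a member of $\mathcal S$, then $\sum_sx_sF_w(x^{(s)})=F_w(x)$. Every other inner node $w$ is a proper ancestor of $v$; for it, $\epsilon_w\le\epsilon\epsilon_v$ and $0\le F_w\le1$. We have $x^{(v)}\in Z_v\cap C_v$, and (9) applies to the other points $x^{(s)}$. This gives
$$\check\Phi(x)\le F(x)+n\epsilon\epsilon_v-x_v\delta_v .$$
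Since $x_v\ge4^{-n}$, we have $x_v\delta_v\ge2n\epsilon\epsilon_v$. The claim follows because $n\epsilon\epsilon_v\ge\mu$. Note that only points of $Z\cap\Sigma$ were used in these convex combinations.

*Step 4: a minimizer in each $V_a$.* Put $\ell_a:=\sum_v\epsilon_v(2a_vx_{v'}-a_v^2x_v)$. On $\Sigma$,
$$F-\ell_a=\sum_{v:\,x_v>0}\epsilon_vx_v(\theta_v-a_v)^2.\tag{10}$$
So $\Phi-\ell_a$ vanishes at the point $x(a)\in Z\cap V_a$ with coordinates $\theta_v=a_v$. We claim that $\Phi-\ell_a\ge\mu$ on $Z\setminus V_a$. There are three cases.

- On $C_\omega^+\setminus V_a$, some term of (10) is at least $\epsilon^{n+1}4^{-n}\tau^2/4\ge\mu$.
- On $Z_v\cap C_v^+$ with $v\ne\omega$, we have $\theta_\omega\in\{0,1\}$. So the term of the root is at least $\epsilon^{n+1}/9\ge\mu$. If $v$ is inner, its own term is at least $\delta_v$.
- On the rest of $Z$ we have $\chi=1$. All other terms of $\Phi-\ell_a$ tend to zero as $q\to\infty$, uniformly on $S$ and in $a$.

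*Step 5: passing to polynomials.* The function $\Phi$ is a combination, with bounded coefficients, of smooth functions that do not depend on $q$. The margin $\mu$ is a constant times a fixed power of $q$. By Theorem 2.3, for large $q$ there is a polynomial $p$ of degree at most $q$ with $|p-\Phi|\le\mu/3$ on $S$. By Steps 3 and 4, all the $V_a$ are traps for $(p,Z)$.

We now move the flats slightly so that they have equations of degree $q$. Let $\eta>0$. For inner $v$, let $i_1,\dots,i_b$ be the leaves outside $v$, so that $D_v=q^{b+1}$. Define $Z_v^\eta\subset H$ by requiring each of the $b+1$ affine functions
$$\frac{x_{i_1}}\eta,\ \dots,\ \frac{x_{i_b}}\eta,\qquad D_v(3x_{v'}-1)-\sum_{j=1}^bq^j\,\frac{x_{i_j}}\eta$$
to take a value in $\{0,\dots,q-1\}$. Then $Z_v^\eta$ arises from $Z_v$ by translating each flat by a vector of size $O(\eta)$, and $Z^\eta_\omega=Z_\omega$. For leaves put $Z_v^\eta:=Z_v$. Let $Z^\eta:=S\cap\bigcup_vZ_v^\eta$.

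For fixed $q$ and small $\eta$, the $V_a$ are traps for $(p,Z^\eta)$. Condition (T1) holds because the vertices have not moved. Condition (T3) holds by compactness, since $x(a)\in Z^\eta$ and all limit points of the sets $Z^\eta$ as $\eta\to0$ lie in $Z$.

For (T2), note that $Z^\eta\cap\partial V_a=Z\cap\partial V_a$ for small $\eta$, and let $x$ be a point of this set. Translate the points of the convex combination found in Step 3 along with their flats. They remain in $S$, and their combination is a point $x'=x+O(\eta)$. Write
$$x=(1-\sqrt\eta)\,x'+\sqrt\eta\,x''.$$
Then $x''=x+O(\sqrt\eta)$ lies in $\Sigma$, so it is a convex combination of the vertices. The average value of $p$ has changed by $O(\sqrt\eta)$, uniformly in $x$. This is less than the margin $\mu/3$ when $\eta$ is small.

Each $Z_v^\eta$ is the zero set of a sum of squares, of degree at most $2q$ for an inner node and of degree $2$ for a leaf. The product $g$ of these polynomials has degree at most $2nq+2n+2$. Take $q:=\lfloor(d-2n-2)/(2n)\rfloor$ and $f:=p+Mg$ with $M$ large. Lemmas 4.2(i) and 4.1 complete the proof. $\square$

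## 7. Quadratic perturbations

The constructions above rely on feasible points that no linear perturbation can make optimal. Such points disappear once the coefficient of $\|x\|^2$ may vary, and the components can then be listed exactly.

Let $\mathcal P$ be a finite-dimensional vector space of polynomials containing $x_1,\dots,x_n$ and $\|x\|^2$. For $u\in\mathcal P$ we minimize $f-u$ on $S$. Let $\mathscr U^*\subset\mathcal P$ be the set of $u$ for which the minimizer is unique and nondegenerate. For $J\subset\{1,\dots,m\}$, put $S_J:=\{x\in S\mid J(x)=J\}$.

**Theorem 7.1.** *Let $S$ be nonempty, compact and regular. Then the following statements hold.*

(i) *$\mathscr U^*$ is open and dense in $\mathcal P$. On it the minimizer $x(u)$ is analytic and has a locally constant active set.*

(ii) *The map $x(\cdot)$ induces a bijection between the components of $\mathscr U^*$ and the components of the sets $S_J$.*

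(iii) *$\mathscr U^*$ has at most $(22\Lambda)^n$ components. If $S$ is the ball and $n\ge2$, it has exactly two.*

*Proof.* (i) Density follows from Theorem 3.1, applied to each polynomial $f-u$ and its linear perturbations. The rest follows from Lemma 2.1.

(ii) By (i), each component of $\mathscr U^*$ is mapped into one component of one $S_J$. It remains to show that the preimage of each component $C$ of $S_J$ is nonempty and connected.

By Lemma 2.1(iii), the fiber $\{u\in\mathscr U^*\mid x(u)=a\}$ is convex for every $a\in S$. Put $\psi:=f-\sum_{j\in J}h_j$, and choose $M$ so that
$$\psi(x)\ge\psi(a)+\langle\nabla\psi(a),x-a\rangle-(M-1)\|x-a\|^2\quad\text{for all }x,a\in S.$$
For $a\in C$ define $u_a\in\mathcal P$ by
$$u_a(x):=\langle\nabla\psi(a)+2Ma,x\rangle-M\|x\|^2 .$$
Then $\nabla(f-u_a)(a)=\sum_{j\in J}\nabla h_j(a)$. For $x\in S$ we also have
$$(f-u_a)(x)-(f-u_a)(a)\ge\sum_{j\in J}h_j(x)+\|x-a\|^2\ge\|x-a\|^2 .$$
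By Lemma 2.1(iii), $u_a\in\mathscr U^*$ and $x(u_a)=a$. The preimage of $C$ is thus a union of convex fibers, each of which meets its connected subset $\{u_a\mid a\in C\}$. So it is connected.

(iii) By (ii) and Theorem 2.2, the number of components is at most $\binom{m+n}n4^n(2d)^n\le(8e\Lambda)^n$. For the ball, the sets $S_J$ are the open ball and the sphere. $\square$

**Remark 7.1.** Since $\mathscr U^*$ is dense in the interior of the set of problems with a unique minimizer, the bounds in (iii) are upper bounds for the number of stability regions in $\mathcal P$. Theorem 7.1 does not assert that $KKT(\cdot)$ is continuous on $\mathscr U^*$.
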